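# Log-Concave Chains Are Long, Whatever the Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution can be sampled by drawing noisy measurements of it one at a time, each from a log-concave conditional law. We determine how long such a chain must be when the measurements are arbitrary. They may be non-Gaussian, nonlinear, of any dimension, and chosen adaptively with full knowledge of the target. If $m$ measurements, each specified by $b$ bits, must identify one of $N$ points, then some target requires $m\log(2+mb)\gtrsim\log N$. For much shorter chains, the law of the measurements is at total variation distance $1-o(1)$ from every law with log-concave conditionals. The bound is sharp up to a constant for $b=0$ and for a wide range of large $b$. For Gaussian mixtures with centers in a ball of radius $R$ in $\mathbb R^d$, the optimal length of a target-independent chain with Wasserstein accuracy $\varepsilon$ is $\Theta(d\log(R/\varepsilon))$, down to the width of the components. Since $\widetilde O(\sqrt d)$ score queries are known to suffice for sampling, the log-concave strategy is not optimal in the worst case. We also show that a measurement which is log-concave for every target carries fewer than 12 nats, in any dimension.

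## 1 Introduction

Log-concave distributions are the ones we know best how to sample, so it is natural to break a multimodal problem into log-concave pieces. Saremi, Park and Bach (2024) did this by accumulating measurements $Y_t=X+N_t$, with $N_t\sim\mathcal N(0,\sigma^2I)$. If $\|X\|\le R<\sigma$, every conditional $p(y_t|y_{1:t-1})$ is strongly log-concave. One samples these conditionals in turn and returns $\mathbb E[X|Y_{1:m}]$. About $dR^2/\varepsilon^2$ links give 2-Wasserstein accuracy $\varepsilon$. The authors presented this as a feasibility result and left the optimality of the strategy open.

Nothing in the strategy requires Gaussian noise. We could change the kernel, lift $X$ to a much larger space, learn an encoder, or design each measurement after inspecting the current posterior. We could also accept conditionals that are only roughly log-concave. High-dimensional log-concave laws form a very rich class, so one might hope that a few well-designed links would suffice.

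We prove that **none of these freedoms gives a short chain**. Suppose that $X$ takes $N$ values and that each of $m$ measurements is selected from $J$ arbitrary options. Then there is a target for which every selection rule and every estimator $\hat X$ satisfy

$$
\mathbb P(\hat X=X)\;\le\;\inf_{Q}\mathrm{TV}\big(\mathrm{Law}(Y_{1:m}),Q\big)+C\left(\frac{m\log(2+m\log J)}{\log N}\right)^{1/15}. \tag{1.1}
$$

The infimum runs over all laws with log-concave conditionals, and $C$ is an absolute constant. The dimension of the measurements does not appear, and the number of options enters only through a double logarithm.

The paper is organized as follows.

- Section 2 defines general **measurement schemes** and gives two elementary constructions that match (1.1).
- Section 3 studies pairs of log-concave measures. Theorem 1 is a **dimension-free capacity bound** for measurements that are log-concave for every target. It implies that the Gaussian kernel is optimal among additive kernels, up to a constant.
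- Section 4 proves the main result (1.1) as Theorem 2. For mixtures of Gaussians, it gives the **optimal chain length** and a nearly **quadratic separation** from the best score-based samplers.

### 1.1 Related Work

Reductions to **log-concave subproblems** along a Gaussian noising path were developed further by Huang et al. (2024) and Wainwright (2026). Wainwright bounds the length by the worst-case posterior covariance and asks for bounds in terms of milder quantities. Chen, Chewi, Daskalakis and Rakhlin (2026) sample general targets through $\widetilde O(d)$ reverse Gaussian steps. These are upper bounds for Gaussian noise. Sampling through general observation processes is described by Montanari (2023), building on the stochastic localization of Eldan (2013). Xiao, Kreis and Vahdat (2022) identified the multimodality of large reverse steps as an obstacle to fast diffusion models. Theorem 2 shows that changing the noising process cannot remove this obstacle in the worst case.

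The closest **lower bounds** count queries to an approximate Gaussian score. Xun and Price (2026) proved that $\widetilde\Omega(\sqrt d)$ queries are necessary. Chen, Chen, Chewi, Lu, Wang and Zhang (2026) matched this bound, and Kou and Wang (2026) treat parallel queries. These works use random codebooks, and mixtures of codebooks of many sizes appear in Chen, Chen, et al. (2026) and in arXiv:2612.27482. Our hard target is of that kind. The sudden collapse of its posterior is familiar from the random energy model (Derrida, 1981; Biroli et al., 2024).

Our result differs from these bounds in three ways. **(I)** The noise is arbitrary. **(II)** There is no oracle and no score error, since the target is fully known. **(III)** The obstruction is geometric, and the bound is nearly linear in $d$.

The geometric input is the theorem of Prékopa (1973). Our treatment of adaptive choices follows the description-length arguments of adaptive data analysis (Dwork et al., 2015).

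**Notation.** Logarithms are natural, $[m]=\{1,\dots,m\}$, and $y_{1:t}=(y_1,\dots,y_t)$. The letter $C$ denotes absolute constants. A finite measure $F$ has total mass $|F|$. It is *log-concave* if it has a log-concave density on some affine subspace, with point masses included. The ratio $dF/dG\in[0,\infty]$ is computed from densities with respect to $F+G$.

## 2 Measurement schemes

**Definition 1 (Scheme).** A *scheme* with $m$ steps and $J$ options consists of Markov kernels
$$K_{j_{1:t}}(dy_t\,|\,x,y_{1:t-1}),\qquad t\in[m],\quad j_{1:t}\in[J]^t,$$
with outputs in $\mathbb R^{n_t}$, for arbitrary dimensions $n_t$. A *policy* chooses each $j_t$ as a measurable function of $y_{1:t-1}$. The policy may depend on the target in any way. We write $B=m\log J$, and call the scheme *oblivious* if $J=1$.

Any joint law of $Y_{1:m}$ given $X$ defines an oblivious scheme by disintegration. This covers every forward noising process $X\to Y_m\to\dots\to Y_1$, whose conditionals $p(y_t|y_{1:t-1})$ are the reverse kernels. Taking $J=2^b$ allows each step to use a noise level, a preconditioner or a neural encoder described by $b$ bits.

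**Definition 2 (Defect).** A *log-concave chain* is a law $Q$ on $y_{1:m}$ whose conditionals $Q(dy_t|y_{1:t-1})$, $t\in[m]$, are log-concave. The *defect* of a policy on a target is the infimum of $\mathrm{TV}(\mathrm{Law}(Y_{1:m}),Q)$ over all log-concave chains $Q$.

The following constructions set the benchmark. The first applies the chain of Saremi et al. to an error-correcting code. The second is arithmetic coding (Rissanen and Langdon, 1979).

**Proposition 1.** *Let $X$ take values in a set of $N\ge2$ points.*

*(a) For every $m$, there is an oblivious scheme which, for every target, has strongly log-concave conditionals of condition number at most 2 and identifies $X$ with error probability at most $Ne^{-m/16}$.*

*(b) Let $q\ge2$ be an integer with $q^m\ge N$, and let $\delta\in(0,1)$. There is a scheme with $\log J\le q\log\lceil qm/\delta\rceil$ in which every target has a policy that identifies $X$ exactly and has defect at most $\delta$.*

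*Proof.* (a) Let $n=\lceil16\log N\rceil$. By Hoeffding's inequality and a union bound, there are points $\phi(x)\in\{\pm n^{-1/2}\}^n$ at mutual distances at least 1. Set $Y_t=\phi(X)+N_t$ with independent $N_t\sim\mathcal N(0,2I)$. The negative conditional Hessian is $\frac12I-\frac14\mathrm{cov}(\phi(X)|y_{1:t})$, which lies between $\frac14I$ and $\frac12I$. The empirical mean of the measurements is closer to a given wrong codeword than to $\phi(X)$ with probability at most $e^{-m/16}$.

(b) Write $X$ with $m$ digits in base $q$, and let $M=\lceil qm/\delta\rceil$. An option is a partition of $[0,1]$ into $q$ intervals whose lengths are positive multiples of $1/M$. The measurement $Y_t$ is uniform on the interval indexed by digit $t$. The policy chooses lengths that are at least $1-q/M$ times the conditional probabilities of that digit. Each conditional is then within $q/M\le\delta/m$ of the uniform law. ∎

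For $N=q^m$, $q\ge m$ and fixed $\delta$, part (b) has $m\log(2+B)=O(\log N)$. With $q=N$ it uses a single step, so some restriction on $J$ is necessary for any lower bound.

## 3 The geometry of pairs of log-concave measures

For finite measures $F,G$ on $\mathbb R^n$, set $\ell=\log(dF/dG)$ and define the *overlap function*
$$
O(s)=\int\min(dF,e^s\,dG)=F(\ell\le s)+e^sG(\ell>s)=\int\min(1,e^{s-\ell})\,dF .
$$
Up to normalization, this is the Bayes error for testing $F$ against $G$ at log prior odds $s$. We use log-concavity only through the following observation.

**Lemma 1.** *If $F$ and $G$ are log-concave, then $O$ is log-concave. In particular, for $s<s'$,*
$$
e^{s'-s}\,F(\ell\le s)\,G(\ell>s')\;\le\;F(\ell\le s')\,G(\ell>s). \tag{3.1}
$$

*Proof.* If the two affine subspaces differ, the measures are mutually singular, and both $O$ and the left side of (3.1) vanish. Otherwise let $f,g$ be their densities. The function $(y,s)\mapsto\min(f(y),e^sg(y))$ is jointly log-concave. By Prékopa's theorem, its integral over $y$ is log-concave in $s$. If $O$ is not identically zero, the right derivative $e^sG(\ell>s)/O(s)$ of $\log O$ is therefore nonincreasing. This rearranges to (3.1). ∎

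As a consequence, the log-likelihood ratio cannot concentrate near several points of a coarse lattice.

**Lemma 2.** *Let $F\ne0$ and $G$ be log-concave, $\Delta\ge0$, $L\ge2\Delta+1$ and $n_0\in\mathbb Z$. If $F(\ell\le n_0L+\Delta)\ge\delta|F|$ with $\delta>0$, then*
$$
\sum_{n>n_0}F\big(|\ell-nL|\le\Delta\big)\;\le\;\frac{2(2\Delta+1)}{L}\,|F|\log\frac1\delta .
$$

*Proof.* The function $\varphi=\log(O/|F|)$ is concave and nondecreasing. It is at most 0, and $\varphi(n_0L+\Delta)\ge\log\delta$. The last expression for $O$ gives
$$
\tfrac12F(|\ell-nL|\le\Delta)\le O(nL+\Delta)-O(nL-\Delta-1)\le|F|\,\big[\varphi(nL+\Delta)-\varphi(nL-\Delta-1)\big].
$$
By concavity, the bracket is at most $\frac{2\Delta+1}{L}\big[\varphi(nL+\Delta)-\varphi((n-1)L+\Delta)\big]$. The sum over $n>n_0$ telescopes. ∎

Lemma 1 already settles the case of measurements that are exactly log-concave for every target.

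**Theorem 1 (Log-concave measurements carry bounded information).** *Let $P,Q$ be probability measures on $\mathbb R^n$ all of whose mixtures are log-concave. Then, for all $s\ge0$,*
$$
Q\Big(\log\frac{dQ}{dP}>s\Big)\le6e^{-s/4},\qquad\text{and hence}\qquad \mathrm{KL}(Q\,\|\,P)<12 .
$$
*In particular, a channel whose output is log-concave for every input law has $I(X;Y)<12$ nats.*

**Corollary 1 (The Gaussian kernel is optimal among additive kernels).** *Let $N_1,\dots,N_m$ be i.i.d. in $\mathbb R^d$ and independent of $X$. Suppose that $X+N_1$ is log-concave for every target with $\|X\|\le R$. Then, for $Y_t=X+N_t$ and some such target,*
$$
\mathbb E\big\|X-\mathbb E[X|Y_{1:m}]\big\|^2\ge\frac{dR^2}{96m+\pi^2d}.
$$

The proofs are in Appendix A. Gaussian noise with $\sigma=R$ has error at most $dR^2/m$, which matches Corollary 1 up to a constant for $m\ge d$.

## 4 The length of a log-concave chain

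Theorem 1 does not apply to approximate or target-dependent schemes. Indeed, the steps in Proposition 1(b) can carry $\log q$ nats. For these schemes we use Lemma 2 and a target whose mass is spread evenly over many scales.

The idea is as follows. In a short chain, the atom being measured passes from negligible to dominant in a single step. Multiplying its weight by $e^{-nL}$ has little effect before that step, and multiplies the density by about $e^{-nL}$ at that step. The log-likelihood ratio of two suitably coupled targets therefore lands near a lattice, which Lemma 2 forbids.

**Transcripts.** Fix a scheme on a set $\mathcal X$ of $N$ points. At step $t$, call $g=(j_{1:t},y_{1:t-1})$ the *history* and $(g,y_t)$ the *transcript*. Let $\Lambda_t$ be the sum, over all $j_{1:t}$, of the law of the transcript when these choices are fixed and the input is uniform. Disintegrate it as $\Lambda_t(dg)\,\mu_g(dy_t)$.

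Let $w_t(x)$ be the likelihood ratio of the transcript for input $x$ against uniform input, with $w_0=1$. For a policy, let $\chi(g)\in\{0,1\}$ indicate that it makes the choices recorded in $g$. With this policy and input $x$, the transcript has density $\chi\,w_t(x)$ with respect to $\Lambda_t$.

**The hard target.** Let $H=\lfloor\frac12\log N\rfloor$, which we may assume is positive. Let $\Pi$ be a Poisson process on $\mathcal X\times[H]$ with mean $e^k/(HN)$ at $(x,k)$. Set
$$
\nu_\Pi=\sum_{(x,k)\in\Pi}e^{-k}\delta_x,\qquad Z_t(\Pi)=\sum_{(x,k)\in\Pi}e^{-k}w_t(x).
$$
Each level $k$ has expected mass $1/H$, so $\mathbb E|\nu_\Pi|=1$.

Suppose that every normalized target $\nu_\Pi/|\nu_\Pi|$ has a policy $\chi_\Pi$, an estimator $\hat X$ and a log-concave chain $Q_\Pi$ such that
$$
\mathbb P(\hat X=X)-\mathrm{TV}\big(\mathrm{Law}(Y_{1:m}),Q_\Pi\big)\ge\eta. \tag{4.1}
$$
Put $F_\Pi=|\nu_\Pi|\,Q_\Pi$. For empty $\Pi$, use any policy and $F_\Pi=0$. Let $U_\Pi$ be the law of the measurements under the policy $\chi_\Pi$ with uniform input. Let $f_t(\Pi)$ be the ratio $dF_\Pi/dU_\Pi$ on the first $t$ steps.

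The *planted experiment* $\mathbf P$ draws $(X,k)$ uniformly and an independent copy $\Pi^\circ$ of the Poisson process. It then runs the policy of $\Pi=\Pi^\circ+\delta_{(X,k)}$ on input $X$.

**Hits.** Fix an integer $\lambda\ge2$ and set
$$L=\lambda^6,\qquad \theta=\frac{\lambda^{-8}}{1+mB}.$$
Let $T(x,k)$ be the first $t\ge0$ with $e^{-k}w_t(x)>\theta$, or $\infty$ if there is none. Let $A_\Pi(g)$ be the indicator that $\chi_\Pi(g)=1$ and $f_i(\Pi)\in[\lambda^{-3},\lambda^3]$ for all $0\le i<t$. An atom $(x,k)$ of $\Pi$ *scores a hit* at step $t\ge1$ if
$$
\begin{gathered}
T(x,k)=t,\qquad k\le H-\lambda L,\qquad e^{-k}w_t(x)\ge e^{\lambda L},\\
A_\Pi(g)=1,\qquad Z_t(\Pi)\le2e^{-k}w_t(x),\qquad \lambda^{-1}\le f_t(\Pi)/Z_t(\Pi)\le\lambda .
\end{gathered}\tag{4.2}
$$
In words, the atom suddenly becomes dominant and the log-concave chain follows it. Let $p_{\rm hit}$ be the probability under $\mathbf P$ that $(X,k)$ scores a hit.

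**Lemma 3.** *Under (4.1), $\;p_{\rm hit}\ge\eta-C/\lambda-C\lambda^7\,m\log(2+B)/H$.*

**Lemma 4.** *For any policies and any log-concave chains, $\;p_{\rm hit}\le C/\sqrt\lambda$.*

Both proofs are in Appendix B. Together they give the main theorem.

**Theorem 2 (Log-concave chains are long).** *For every scheme with $m\ge1$ steps on $N\ge2$ points, there is a target on which every policy and every estimator satisfy*
$$
\mathbb P(\hat X=X)\;\le\;\mathrm{defect}+C\left(\frac{m\log(2+B)}{\log N}\right)^{1/15}.
$$

*Proof.* Let $\xi=m\log(2+B)/\log N$. We may assume that $\xi$ is below a small absolute constant, since otherwise the claim is trivial. If (4.1) can be achieved for every target, Lemmas 3 and 4 give $\eta\le C(\lambda^{-1/2}+\lambda^7\xi)$. Taking $\lambda=\lceil\xi^{-2/15}\rceil$ gives $\eta\le C\xi^{1/15}$. So for $\eta=2C\xi^{1/15}$, some target admits no policy, estimator and chain satisfying (4.1). ∎

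**Remark 1.** Suppose that a scheme identifies $X$ with probability $0.99$ and has defect at most $0.98$, for every target. Then $m\log(2+B)=\Omega(\log N)$, which matches both parts of Proposition 1. For oblivious schemes, this very weak form of log-concavity therefore needs the same order of length as exact strong log-concavity with condition number 2.

### 4.1 Example: mixtures of Gaussians

Consider the class studied by Saremi et al. (2024): $X=Z+N_0$, where $\|Z\|\le R$ and $N_0\sim\mathcal N(0,\tau^2I_d)$ is independent of $Z$. Let $p$ be the law of $X$, and let $\hat p$ be the law of the output $\mathbb E[X|Y_{1:m}]$.

**Corollary 2.** *Let $0<\varepsilon\le R/2$ and $3\tau\sqrt d\le\varepsilon$.*

*(a) There is an oblivious scheme with $m\le Cd\log(R/\varepsilon)$ which, for every $p$ in the class, has strongly log-concave conditionals and $W_2(p,\hat p)\le\varepsilon$.*

*(b) For every scheme with inputs in $\mathbb R^d$, there is a $p$ in the class on which every policy with $W_2(p,\hat p)\le\varepsilon$ has*
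$$
\mathrm{defect}\ge1-36\sqrt{\varepsilon/R}-C\left(\frac{m\log(2+B)}{d\log(R/\varepsilon)}\right)^{1/15}.
$$

*Proof.* (a) Take an $(\varepsilon/3)$-net of the ball with at most $(7R/\varepsilon)^d$ points. Apply Proposition 1(a) to the net point nearest to $X$, with error probability $(\varepsilon/6R)^2$. The decoded point estimates $X$ with root mean square error at most $\tau\sqrt d+\varepsilon/3+\varepsilon/3\le\varepsilon$. The posterior mean does at least as well, and its error bounds $W_2(p,\hat p)$.

(b) Let $\bar X=\mathbb E[X|Y_{1:m}]$. By orthogonality,
$$
\mathbb E\|X-\bar X\|^2=\mathbb E\|X\|^2-\mathbb E\|\bar X\|^2\le2\,(\mathbb E\|X\|^2)^{1/2}\,W_2(p,\hat p)\le3R\varepsilon .
$$
Hence $\mathbb E\|Z-\bar X\|^2\le9R\varepsilon$. Restrict $Z$ to a maximal subset of the ball with separation $R(\varepsilon/R)^{1/4}$. This set has at least $(R/\varepsilon)^{d/4}$ points. By Markov's inequality, rounding $\bar X$ identifies $Z$ except with probability $36\sqrt{\varepsilon/R}$. Integrating out $N_0$ for each fixed sequence of choices gives a scheme with input $Z$ and the same $m$ and $J$. Apply Theorem 2. ∎

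**Remark 2 (The log-concave strategy is not optimal).** Take $R=\sqrt d$, $\tau=10^{-5}$ and $\varepsilon=3\tau\sqrt d$. By Corollary 2(b), a scheme with polynomially many bits per measurement needs $\Omega(d/\log d)$ links to reach this accuracy with defect at most $1/2$ on the whole class. For the same class, Chen, Chen, et al. (2026, Theorem 1.1) sample to total variation error $\delta$ with $\sqrt d\,\mathrm{polylog}(d/\delta)$ queries to the exact smoothed scores. Insisting on log-concave conditionals thus costs a factor $\widetilde\Omega(\sqrt d)$ in the number of sequential stages, even if each link is sampled in one step.

## 5 Conclusion

In the worst case, the length of a log-concave chain is governed by the logarithm of the number of points it must distinguish. A fixed Gaussian measurement of a code is optimal among oblivious schemes, up to a constant. Adapting the measurements to the target saves at most a factor logarithmic in their description length.

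Two limitations remain. **(I)** We have not optimized the exponent $1/15$, and we do not know the sharp size of the defect in relative entropy. **(II)** The result is a worst-case statement about finite sets of options, and the hard target has exponentially many components in $d$. It would be useful to know which structured targets admit much shorter chains.

## A Proofs for Section 3

### A.1 Theorem 1

Let $u=\log(dQ/dP)$ and $\Phi(s)=Q(u\le s)$.

First apply Lemma 1 to $F=(P+4Q)/5$ and $G=(4P+Q)/5$. Since $G/4\le F\le4G$, we have $O(-\log4)=1/4$ and $O(\log4)=1$. Therefore $1-\frac35\mathrm{TV}(P,Q)=O(0)\ge\frac12$. It follows that
$$\tfrac16\le1-\mathrm{TV}(P,Q)\le\Phi(3)+P(u>3)\le\Phi(3)+e^{-3},$$
so $\Phi(3)\ge1/9$.

Next fix $s\ge3$ and $h>0$ with $\Phi(s+h)<1$. Take $F=Q$ and $G=P+e^{-s}Q$. Then $\ell=-\log(e^{-s}+e^{-u})$ is strictly increasing in $u$, and (3.1) gives
$$
\frac{2}{1+e^{-h}}\le\frac{\Phi(s+h)}{\Phi(s)}\cdot\frac{G(u>s)}{G(u>s+h)} .
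$$
On $\{u>s\}$ we have $e^{-s}Q\le G\le2e^{-s}Q$. Hence
$$
\frac{G(u>s)}{G(u>s+h)}\le1+2\,\frac{\Phi(s+h)-\Phi(s)}{1-\Phi(s+h)}\le\left(\frac{1-\Phi(s)}{1-\Phi(s+h)}\right)^2 .
$$
So $\Gamma=\Phi/(1-\Phi)^2$ satisfies $\Gamma(s+h)\ge\frac{2}{1+e^{-h}}\Gamma(s)$. Iterating over ever finer subdivisions of $[3,s]$ gives
$$\Gamma(s)\ge e^{(s-3)/2}\,\Gamma(3)\ge\tfrac9{64}e^{(s-3)/2}$$
whenever $\Phi(s)<1$. Thus $1-\Phi(s)\le\frac83e^{3/4}e^{-s/4}\le6e^{-s/4}$ for $s\ge3$. For $s<3$ the bound is trivial.

Integrating the tail gives $\mathrm{KL}(Q\|P)\le4\log6+4<12$. Finally, by convexity of relative entropy, $I(X;Y)$ is at most the supremum of the relative entropy between the output laws of two inputs. ∎

### A.2 Corollary 1

Let $\|v\|\le2R$. The laws of $N_1$ and $N_1-v$ are a common translate of the output laws for the inputs $\pm v/2$, so Theorem 1 applies to them. In particular they are equivalent. The support of $N_1$ is therefore $\mathbb R^d$, and its density is $e^{-V}$ with $V$ finite and convex.

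The log-likelihood ratio is $V(y+v)-V(y)\ge\langle\nabla V(y),v\rangle$. Taking $v=\pm2Re_i$ gives $\mathbb P(2R|\partial_iV(N_1)|>s)\le12e^{-s/4}$. Hence $\mathbb E[\partial_iV(N_1)^2]\le96/R^2$.

Give $X$ independent coordinates with density proportional to $\cos^2(\pi x\sqrt d/2R)$ on $[-R/\sqrt d,R/\sqrt d]$. This density has Fisher information $\pi^2d/R^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter below by the reciprocal of the sum of the prior and sample Fisher informations. Applied to each coordinate given the others, it gives $R^2/(96m+\pi^2d)$. Sum over the coordinates. ∎

## B Proofs for Section 4

### B.1 Poisson estimates

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\Pi$ on a finite set with means $\kappa(z)$, and for $\phi\ge0$,
$$
\mathbb E\sum_{z\in\Pi}\phi(z,\Pi)=\sum_z\kappa(z)\,\mathbb E\,\phi(z,\Pi+\delta_z).
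$$
It gives a second description of the planted experiment. First draw $\Pi$ from its law biased by $|\nu_\Pi|$. Then draw an atom with probability proportional to its weight, and run the policy of $\Pi$ on that atom's location.

Let $\Psi=\sum_{z\in\Pi}\psi(z)$ with $0\le\psi\le\theta$, and let $\bar\Psi=\mathbb E\Psi$. For every $b\ge0$,
$$
\mathbb E\,e^{(\Psi-2\bar\Psi)/\theta}\le1,\qquad \mathbb E\,(\Psi-2\bar\Psi-b\theta)_+\le e^{1-b}\,\bar\Psi . \tag{B.1}
$$
The first bound follows from the Poisson moment generating function and $e^a-1\le2a$ on $[0,1]$. For the second, the Mecke formula gives
$$\mathbb E\big[\Psi\,\mathbf 1\{\Psi>2\bar\Psi+b\theta\}\big]\le\bar\Psi\;\mathbb P(\Psi+\theta>2\bar\Psi+b\theta),$$
and we apply the first bound.

Along any run, at most one step $t$ satisfies $T(x,k)=t$. There are $e^B$ sequences of choices. So for every $(x,k)$ and every policy $\chi$,
$$
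\sum_{t=1}^m\int_{T(x,k)=t}\chi\,w_t(x)\,d\Lambda_t\le1,\qquad \sum_{t=1}^m\int_{T(x,k)=t}w_t(x)\,d\Lambda_t\le e^B. \tag{B.2}
$$

### B.2 Lemma 3

Write $T=T(X,k)$. The *fresh experiment* $\mathbf Q$ is defined like $\mathbf P$, except that it runs the policy of $\Pi^\circ$. In both experiments, color the atoms of $\Pi^\circ$ red or blue by independent fair coins. Let $\Pi_{\rm b}$ be the blue part.

**Step 1: the policy cannot exploit a light atom.** Let $\mathcal E$ be an event such that $\mathcal E\cap\{T=t\}$ is determined by $X$, $k$, $\Pi_{\rm b}$ and the transcript at step $t$. We claim that
$$
\mathbf P(\mathcal E,\,1\le T\le m)\le2\,\mathbf Q(\mathcal E,\,1\le T\le m)+2m\theta B. \tag{B.3}
$$

Fix $t\ge1$ and define
$$
\psi(x,k,g)=\int\mathbf 1\{\mathcal E,\;T=t\}\,e^{-k}w_t(x)\,\mu_g(dy_t),
$$
where the event is evaluated at $(x,k)$. Since $\int w_t(x)\,d\mu_g=w_{t-1}(x)$, we have $0\le\psi\le\theta$. Let $\Psi(g)$ be the sum of $\psi$ over the red atoms, and let $\bar\Psi(g)=\mathbb E[\Psi(g)|\Pi_{\rm b}]$. The Mecke formula for the red process and the definition of $\mathbf Q$ give
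$$
\mathbf P(\mathcal E,T=t)=2\,\mathbb E\!\int\chi_{\Pi^\circ}\Psi\,\Lambda_t(dg),\qquad
\mathbf Q(\mathcal E,T=t)=2\,\mathbb E\!\int\chi_{\Pi^\circ}\bar\Psi\,\Lambda_t(dg).
$$
The measure $\chi_{\Pi^\circ}\Lambda_t$ has mass 1, while $\Lambda_t$ has mass at most $e^B$. By Jensen's inequality and (B.1),
$$
\mathbb E\!\int\chi_{\Pi^\circ}\frac{\Psi-2\bar\Psi}{\theta}\,\Lambda_t(dg)\le\log\mathbb E\!\int e^{(\Psi-2\bar\Psi)/\theta}\,\Lambda_t(dg)\le B .
$$
Summing over $t$ proves (B.3).

**Step 2: the chain follows the measurements.** Given $\Pi$ in the planted experiment, $f_t(\Pi)/Z_t(\Pi)$ is the likelihood ratio of $Q_\Pi$ to the true law of $Y_{1:t}$. Let $\mathcal G$ be the event that this ratio stays in $[\lambda^{-1},\lambda]$ for all $t$. Stopping at the first exit shows that $1-\mathrm{TV}\le\mathbf P(\mathcal G|\Pi)+2/\lambda$. With (4.1), this gives
$$\mathbf P(\hat X=X,\ \mathcal G)\ge\eta-2/\lambda .$$

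**Step 3: five exceptional events.** Put $D=\lambda L+\log(1/\theta)+1$.

1. *$Z_t(\Pi)<1/\lambda$ for some $t$.* The joint law of $\Pi$ and the first $t$ steps has density $Z_t(\Pi)$ with respect to the Poisson law followed by $U_\Pi$. Stopping at the first such $t$ bounds the probability by $1/\lambda$.

2. *$\hat X=X$ and $T=\infty$.* The process $\Pi^\circ$ has an atom at location $X$ with probability at most $e^H/N\le e^{-H}$. Otherwise $T=\infty$ implies $\nu_\Pi(X)w_m(X)\le\theta$. The probability of this together with $\hat X=X$ is
$$\mathbb E\!\int\chi_\Pi\,\nu_\Pi(\hat X)w_m(\hat X)\,\mathbf 1\{\nu_\Pi(\hat X)w_m(\hat X)\le\theta\}\,d\Lambda_m\le\theta .$$

3. *$T=0$ or $k>H-\lambda L$.* Since $k$ is uniform, this has probability at most $D/H$.

4. *$1\le T\le m$ and $e^{-k}w_T(X)<e^{\lambda L}$.* Under $\mathbf Q$, the level $k$ is independent of $X$ and the transcript. For each $t$, at most $D$ levels satisfy $\theta<e^{-k}w_t(X)<e^{\lambda L}$. By (B.3), the probability under $\mathbf P$ is at most $2mD/H+2m\theta B$.

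5. *$1\le T\le m$ and $\max_{t\le T}Z_t(\Pi^\circ)>\lambda$.* Given this event, the coloring makes $\max_{t\le T}Z_t(\Pi_{\rm b})>\lambda/2$ with probability at least $1/2$. Under $\mathbf Q$, the process $Z_t(\Pi_{\rm b})$ is a nonnegative martingale with mean $1/2$. The maximal inequality and (B.3) bound the probability by $4/\lambda+4m\theta B$.

Suppose that $\hat X=X$, that $\mathcal G$ holds, and that none of these five events occurs. For $t<T$ we have $\lambda^{-1}\le Z_t(\Pi)\le\lambda+\theta\le\lambda^2$, so $f_t(\Pi)\in[\lambda^{-3},\lambda^3]$. At time $T$ we have $Z_T(\Pi^\circ)\le\lambda\le e^{-k}w_T(X)$. All the conditions in (4.2) therefore hold.

Finally, both $\theta$ and $m\theta B$ are at most $\lambda^{-8}$, and $e^{-H}\le1/H$. Either $B=0$ or $m\le2B$, so $D\le C\lambda^7\log(2+B)$. Adding the five bounds proves the lemma. ∎

### B.3 Lemma 4

We couple two targets and bound the weight of their joint hits from both sides. Throughout, $\int\cdot\,dg$ abbreviates $\sum_{t=1}^m\int\cdot\,\Lambda_t(dg)$.

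**Step 1: the coupling.** Let
$$\rho=\lambda\Big/\sum_{r=0}^{\lambda-1}e^{-rL}\in[\lambda/2,\lambda].$$
Let $\Xi$ be a Poisson process on $\mathcal X\times\{1-\lambda L,\dots,H\}$ with mean $\rho e^k/(HN)$ at $(x,k)$. Give each atom two independent uniform marks $r,r'\in\{0,\dots,\lambda-1\}$.

Form $\Pi$ by moving each atom to level $k+rL$ and discarding levels outside $[H]$. Form $\Pi'$ in the same way with $r'$. By the choice of $\rho$, both have the law specified in Section 4. They are i.i.d. given $\Xi$.

The two targets may use different policies, so we pair them separately at each history. Let $u(g,\Xi)=\mathbb E[A_\Pi(g)|\Xi]$, and define the measure
$$
\mathbf T[\phi]=\mathbb E\int\frac{A_\Pi(g)A_{\Pi'}(g)}{u(g,\Xi)+e^{-B}}\;\phi\;dg .
$$
For $\phi\ge0$ it satisfies
$$
\mathbf T[\phi]\le e^B\,\mathbb E\!\int\phi\,dg,\qquad
\mathbf T[\phi]\le\mathbb E\!\int A_\Pi\,\phi\,dg\quad\text{if }\phi=\phi(\Pi,g). \tag{B.4}
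$$
The second bound also holds with $\Pi'$ in place of $\Pi$. In particular, $\mathbf T[1]\le m$.

For $0\le n<\lambda$, define
$$
S_n(g)=\sum\int\mathbf 1\big\{(x,k)\text{ hits in }\Pi,\ (x,k+nL)\text{ hits in }\Pi'\big\}\,e^{-k}w_t(x)\,\mu_g(dy_t).
$$
The sum is over the atoms $(x,k)$ of $\Xi$ with $k\in[H]$ and marks $(0,n)$. Both hits are at the current step $t$, and a discarded atom does not hit. Put $S=\mathbf T[\sum_nS_n]$.

**Step 2: $S\ge p_{\rm hit}^2/16$.** Fix $\Xi$, a point $x$ and a transcript at step $t$. For $k\in[H]$, let
$$
\alpha(k)=\mathbb P\big((x,k)\text{ hits in }\Pi+\delta_{(x,k)}\,\big|\,\Xi\big),\qquad
\beta(k)=\mathbb E\big[A_{\Pi+\delta_{(x,k)}}(g)\,\big|\,\Xi\big]+e^{-B}.
$$
Let $\mathbf M$ be the measure
$$\mathbf M[\phi]=\frac1{HN}\,\mathbb E\sum_x\sum_{t=1}^m\int\phi\,w_t(x)\,d\Lambda_t.$$
The definition of the planted experiment and (B.2) give
$$
\mathbf M\Big[\sum_k\alpha(k)\Big]=p_{\rm hit},\qquad \mathbf M\Big[\sum_k\beta(k)\,\mathbf 1\{T(x,k)=t\}\Big]\le2 .
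$$
For $1\le k\le H-\lambda L$, we have $u(g,\Xi+\delta_{(x,k)})+e^{-B}=\lambda^{-1}\sum_{r=0}^{\lambda-1}\beta(k+rL)$. The Mecke formula for the marked process and conditional independence now give
$$
S=\frac\rho\lambda\,\mathbf M\left[\sum_{k=1}^{H-\lambda L}\frac{\alpha(k)\sum_{n=0}^{\lambda-1}\alpha(k+nL)}{\sum_{r=0}^{\lambda-1}\beta(k+rL)}\right]. \tag{B.5}
$$

Partition the positive integers into the blocks $\{i+q\lambda L+rL:0\le r<\lambda\}$, with $i\in[L]$ and $q\ge0$. For a block $I$, write $I^+=I+\lambda L$ and set
$$
a_I=\sum_{k\in I\cap[H]}\alpha(k),\qquad b_I=\sum_{k\in(I\cup I^+)\cap[H]}\beta(k)\,\mathbf 1\{T(x,k)=t\}.
$$
Suppose that $k\in I$ and $\alpha(k)>0$. The first line of (4.2) implies that $k+rL\le H$ and $T(x,k+rL)=t$ for all $0\le r<\lambda$. The denominator in (B.5) is therefore at most $b_I$.

Keeping only pairs in the same block, the bracket in (B.5) is at least $\sum_Ia_I^2/(2b_I)$, with $0/0=0$. Each level occurs in at most two of the sums $b_I$, so $\mathbf M[\sum_Ib_I]\le4$. By the Cauchy–Schwarz inequality,
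$$
S\ge\frac14\cdot\frac{\mathbf M[\sum_Ia_I]^2}{\mathbf M[\sum_Ib_I]}\ge\frac{p_{\rm hit}^2}{16}.
$$

**Step 3: joint hits lie near a lattice.** Fix $g$ with $A_\Pi(g)=A_{\Pi'}(g)=1$, and define
$$
F=f_{t-1}(\Pi)\,Q_\Pi(dy_t|y_{1:t-1}),\qquad F'=f_{t-1}(\Pi')\,Q_{\Pi'}(dy_t|y_{1:t-1}).
$$
These measures are log-concave and have mass at least $\lambda^{-3}$. Their ratios to $\mu_g$ are $f_t(\Pi)$ and $f_t(\Pi')$. Let $\ell=\log(dF/dF')$ and $\Delta=6\log\lambda$.

At a joint hit counted by $S_n$, condition (4.2) gives $|\ell-nL|\le\log(2\lambda^2)\le\Delta$. The total weight of the atoms that hit there is at most $Z_t(\Pi)\le\lambda f_t(\Pi)$. Hence
$$
S_n\le\lambda\,F\big(|\ell-nL|\le\Delta\big). \tag{B.6}
$$

Next let
$$e_\Pi(g)=(\mu_g+F)\big(f_t(\Pi)\notin[\lambda^{-3},\lambda^3]\big),$$
and define $e_{\Pi'}$ in the same way. A first exit from this interval occurs at most once, so
$$\mathbb E\!\int A_\Pi e_\Pi\,dg\le\mathbb E\big(|U_\Pi|+|F_\Pi|\big)=2.$$
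The event $\ell>\Delta$ requires $f_t(\Pi)>\lambda^3$ or $f_t(\Pi')<\lambda^{-3}$. Therefore $F(\ell>\Delta)\le e_\Pi+\lambda^3e_{\Pi'}$.

Let $\mathcal W$ be the event that $F(\ell>\Delta)>|F|/2$. By (B.4) and $|F|\ge\lambda^{-3}$,
$$
\mathbf T\big[F(\ell>\Delta)\big]\le4\lambda^3,\qquad \mathbf T[\mathbf 1_{\mathcal W}]\le8\lambda^6. \tag{B.7}
$$

Outside $\mathcal W$, apply Lemma 2 with $n_0=0$ and $\delta=1-F(\ell>\Delta)/|F|\ge1/2$. Since $\log(1/\delta)\le2(1-\delta)$, inequality (B.6) gives
$$
\sum_{n\ge1}S_n\le\frac{4\lambda(2\Delta+1)}L\,F(\ell>\Delta)\le C\lambda^{-4}F(\ell>\Delta).
$$

On $\mathcal W$, take $\delta=\lambda^{-5}$. Let $n_0$ be the first $n\in\{0,\dots,\lambda-1\}$ with $F(\ell\le nL+\Delta)\ge\delta|F|$, or $n_0=\lambda$ if there is none. The windows in (B.6) are disjoint, so the indices below $n_0$ contribute at most $\lambda\delta|F|$. Lemma 2 controls the indices above $n_0$. Thus
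$$
\sum_{n\ne n_0}S_n\le\lambda|F|\left(\lambda^{-5}+\frac{10(2\Delta+1)\log\lambda}{L}\right)\le C\lambda^{-4}F(\ell>\Delta).
$$

Combining the two cases with (B.7), we obtain
$$
S\le\frac C\lambda+\mathbf T[S_0]+\mathbf T\big[\mathbf 1_{\mathcal W}\max_nS_n\big]. \tag{B.8}
$$

**Step 4: one lattice point contributes little.** Let $\Psi_n(g)$ be the sum of
$$\int\mathbf 1\{T(x,k)=t\}\,e^{-k}w_t(x)\,\mu_g(dy_t)\in[0,\theta]$$
over the atoms of $\Xi$ with $k\in[H]$ and marks $(0,n)$. Then $S_n\le\Psi_n$. All the $\Psi_n$ have the same mean,
$$
\bar\Psi(g)=\frac{\rho}{\lambda^2HN}\sum_{x}\sum_{k\in[H]}\int\mathbf 1\{T(x,k)=t\}\,w_t(x)\,\mu_g(dy_t).
$$
By (B.2) and (B.4), we have $\mathbf T[\bar\Psi]\le1/\lambda$ and $\int\bar\Psi\,dg\le e^B/\lambda$. By (B.1) and (B.4), for every $b\ge0$,
$$
\mathbf T\big[(\Psi_n-2\bar\Psi-b\theta)_+\big]\le e^{2B+1-b}/\lambda .
$$
Taking $b=2B$ gives
$$\mathbf T[S_0]\le\frac{2+e}\lambda+2m\theta B.$$
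Now take $b=2B+\log\lambda$, and bound the maximum of the positive parts by their sum over the $\lambda$ values of $n$. With (B.7), this gives
$$
\mathbf T\big[\mathbf 1_{\mathcal W}\max_nS_n\big]\le\frac{2+e}{\lambda}+2m\theta B+8\lambda^6\theta\log\lambda .
$$
Both bounds are at most $C/\lambda$ by the choice of $\theta$. So (B.8) gives $S\le C/\lambda$, and Step 2 gives $p_{\rm hit}\le C/\sqrt\lambda$. ∎
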